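# The Capacity of Multi-Manifold Clustering and the Spectral Cost of Unknown Membership

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n=Nm$ noiseless observations from $N$ closed $C^k$ manifolds of dimension $d$ and codimension $c$, where $N$ may grow polynomially in $m$. The shapes and densities are arbitrary members of a smoothness class, and the positions are random. Put $\beta=kc/d$. Up to logarithms, the minimax misclassification rate is $\min\{1,Nm^{-\beta}\}$, and it is attained in polynomial time. Below the capacity $N=m^\beta$, the manifolds and the eigenpairs of the tensorized Laplace–Beltrami operator can be estimated at the oracle rates. Above it, two behaviors occur. If $\beta\ge1$, no estimator locates the manifolds at a polynomial rate. If $\beta<1$ and $k\ge3$, there is a polynomial range of $N$ in which almost all labels are lost, yet manifolds and eigenpairs remain estimable. In that range the minimax rates are the oracle rates with $m$ replaced by $(m/N)^{1/(1-\beta)}$. Unknown membership therefore has an intrinsic statistical cost.

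## 1. Introduction

In multi-manifold clustering (MMC), one observes unlabeled points from several possibly intersecting manifolds and tries to separate them. García Trillos, He and Li (2023) proposed a spectral target for this task: the tensorized Laplace–Beltrami operator, which acts on each component separately.

Chen and Li (2026) showed that an oracle that knows a component and its $n_j$ sample points estimates an eigenpair at the minimax rate $n_j^{-s/(2s+d)}$, where $s$ is the smoothness of the density. Related single-manifold results are due to García Trillos, Li and Venkatraman (2025) and Chaubet and Divol (2025). The graph estimator of Chen and Li has the slower guarantee $n^{-1/(2.5d-1)}$, and they ask whether unknown membership has an intrinsic cost.

We study this question when there are many components. The guarantees above treat the number $N$ of components as a constant, as do the main results of Arias-Castro, Chen and Lerman (2011), Arias-Castro, Lerman and Zhang (2017), Aamari and Berenfeld (2024), and Chen, Little and Narayan (2025). The oracle rate depends only on the number $m$ of points per component. How many components can then be superimposed before their labels, shapes or spectra are lost?

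Some general-position hypothesis is necessary, since two components could otherwise coincide. We let an adversary choose the shapes and densities and then move each component by an independent random rigid motion. Random models play the same role in subspace clustering (Soltanolkotabi and Candès, 2012). We assume no lower bound on intersection angles.

Our first contribution is the minimax misclassification rate for every polynomial $N$ (Theorem 1). Up to logarithms, $n$ points suffice to cluster $n^{kc/(d+kc)}$ manifolds and no more.

Our second contribution is a lower bound for estimating the manifolds and eigenpairs (Theorem 2). Above the clustering capacity it is polynomially larger than the oracle rate. The model has no noise and no outliers, so the loss is caused by unknown membership alone.

Our third contribution is a matching estimator (Theorem 3). It works up to the capacity. When $kc<d$ and $k\ge3$ it also works polynomially beyond it, where every method misclassifies almost every point in the worst case.

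The closest earlier work concerns detecting one smooth surface in independent uniform clutter. The exponent $d/(d+kc)$ appears there (Arias-Castro, Donoho, Huo and Tovey, 2005; Arias-Castro, Efros and Levi, 2010), and for $k=2$ in the outlier condition of Arias-Castro, Chen and Lerman (2011). Genovese et al. (2012) treat estimation with a fixed proportion of clutter. Here the background is itself a union of unknown singular measures. The main work is to show that it hides a manifold as well as independent clutter would (Lemma 5), and that its structure can be filtered out (Lemma 8).

We borrow several ideas. Linking polynomial patches comes from Arias-Castro, Efros and Levi. Our filters resemble curvelets (Candès and Donoho, 2004). Lemma 6 uses local nondeterminism (Berman, 1973). The eigenfunction packing in Lemma 4 adapts those of García Trillos, Li and Venkatraman and of Chen and Li.

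### 1.1 Notation and Assumptions

Fix integers $d,c\ge1$, $k\ge2$ and $1\le s\le k-1$, and put $D=d+c$. We let $m\to\infty$ with $2\le N\le m^A$ for a fixed $A$, and set $n=Nm$. The letters $C$ and $\epsilon$ denote large and small positive constants depending only on fixed parameters. The notation $\widetilde O$ hides a factor $\log^C n$.

**Assumption 1 (Components).** The class $\mathcal P$ consists of pairs $(M,p)$ with the following properties.

- $M\subset\mathbb R^D$ is a closed connected $d$-dimensional submanifold with diameter at most $2$ and reach at least $1/L$.
- Over the ball of radius $1/(4L)$ in each tangent space, $M$ is locally the graph of a function of $C^k$ norm at most $L$.
- The function $p:M\to[1/L,L]$ has $C^s$ norm at most $L$ in these charts.

**Assumption 2 (Placement and sampling).** A *configuration* is a family $(S_j,p_j)\in\mathcal P$, $j\in[N]$, with $S_j\subset B(0,1)$ and $\sum_j\int p_j=N$. We set $M_j=R_jS_j+t_j$. The rotations $R_j$ are Haar distributed, the translations $t_j$ have a fixed density $\varpi\in C_c^\infty(\mathbb R^D)$, and all are independent. Let $\mu_j$ be the measure $p_j\,d\mathrm{vol}$ carried to $M_j$. Given the motions, $X_1,\dots,X_n$ are i.i.d. from $N^{-1}\sum_j\mu_j$, with unobserved labels $Z_i$.

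Write $\Delta_pf=-p^{-1}\operatorname{div}(p^2\nabla f)$. In terms of mixture weights and probability densities, $p_j=Nw_j\rho_j$, so $\bigoplus_j\Delta_{p_j}$ is $N$ times the tensorized operator.

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $\Delta_p$, with eigenfunctions $f_i$ normalized in $L^2(p\,d\mathrm{vol})$. Fix $\ell\ge1$. Let $\mathcal P_\gamma\subset\mathcal P$ be the subclass with $|\lambda_{\ell\pm1}-\lambda_\ell|\ge\gamma$. The parameter of a component is $\theta=(M,\lambda_\ell,f_\ell)$, and the spectral loss is

$$
d_{\rm eig}(\theta,\hat\theta)=|\lambda_\ell-\hat\lambda|+\inf_{\Psi,\pm}\Big\{\|\Psi-\mathrm{id}\|_{C^1(M)}+\|\hat f\circ\Psi\pm f_\ell\|_{H^1(M)}\Big\}.
$$

Here $\Psi$ ranges over $C^1$ diffeomorphisms $M\to\hat M$. The choice $\hat M=M$, $\Psi=\mathrm{id}$ gives the loss of Chen and Li. Note that $d_{\rm eig}$ dominates the Hausdorff distance $d_H(M,\hat M)$.

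Components have no names, so an estimator returns a *list* of at most $2N$ triples $\hat\theta$. For a partition of the sample, $\mathrm{err}$ is the fraction of misassigned points under the best one-to-one matching of blocks to labels.

**Assumption 3 (For lower bounds only).** There is a smooth hypersurface $S_0\subset\mathbb R^{d+1}\subset\mathbb R^D$ inside the open unit ball, with a smooth probability density $p_0$, all of whose small $C^k\times C^s$ perturbations lie in $\mathcal P$. For the spectral bound they must lie in $\mathcal P_\gamma$.

Any connected smooth pair of this form with simple $\lambda_\ell$ qualifies once $L$ is large and $\gamma$ is small.

### 1.2 Main Results

Let $\beta=kc/d$.

**Theorem 1 (Clustering capacity).** The minimax risk $\mathcal R=\inf\sup\mathbb E\,\mathrm{err}$, taken over clustering rules and configurations, satisfies

$$
\epsilon\min\{1,Nm^{-\beta}\}\le\mathcal R\le\widetilde O(Nm^{-\beta}),\qquad 1-\mathcal R\le C(m^\beta/N)^{\frac1{2+2\beta}}+m^{-1/2}.
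$$

The upper bound is attained with a number of arithmetic operations polynomial in $n$.

Define the *effective sample size*

$$
m_{\rm eff}=\begin{cases}m,&N\le m^\beta,\\ \max\{1,m/N\}^{1/(1-\beta)},&N>m^\beta,\ \beta<1,\\ 1,&N>m^\beta,\ \beta\ge1.\end{cases}
$$

**Theorem 2 (Cost of unknown membership).** There is a constant $C$ with the following property. If $\beta\ge1$, exclude the window $m^\beta<N<m^\beta\log^Cn$. For every list estimator there is a configuration under which, with probability $1-o(1)$, all entries satisfy

$$
d_H(M_1,\hat M)\ge m_{\rm eff}^{-k/d}\log^{-C}n .
$$

If $s\ge2$, there is also a configuration with first component in $\mathcal P_\gamma$ under which, with probability $1-o(1)$, all entries satisfy

$$
d_{\rm eig}(\theta_1,\hat\theta)\ge m_{\rm eff}^{-s/(2s+d)}\log^{-C}n .
$$

**Theorem 3 (Matching upper bound).** Let $\beta^*=\beta$ if $\beta\ge1$, and $\beta^*=1-\frac{1-\beta}{k-1}$ otherwise. Suppose $N\le m^{\beta^*}\log^{-C}n$ with $C$ large enough. There is a list estimator whose entries can be matched one-to-one with a subset of the components so that the following holds. Uniformly over configurations and $j\in[N]$, with probability $1-o(1)$, component $j$ is matched to an entry with

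$$
d_H(M_j,\hat M)=\widetilde O\big(m_{\rm eff}^{-k/d}\big).
$$

If component $j$ lies in $\mathcal P_\gamma$, this entry also satisfies

$$
d_{\rm eig}(\theta_j,\hat\theta)=\widetilde O\big(m_{\rm eff}^{-s/(2s+d)}\big).
$$

For $N=m^\alpha$ we obtain the following rates, up to logarithms. The last column assumes $s\ge2$.

| Range | Labels | $d_H$ | $d_{\rm eig}$ |
|---|---|---|---|
| $\alpha<\beta$ | error $m^{\alpha-\beta}$ | $m^{-\frac kd}$ | $m^{-\frac s{2s+d}}$ |
| $\beta<\alpha<\beta^*$ | error $\to1$ | $m^{-\frac{1-\alpha}{1-\beta}\frac kd}$ | $m^{-\frac{1-\alpha}{1-\beta}\frac s{2s+d}}$ |
| $\alpha>\max\{\beta,1\}$ | error $\to1$ | no polynomial rate | no polynomial rate |

The first row contains the oracle rates; for $m^{-k/d}$ see Aamari and Levrard (2019). As an example of the second row, take $d=6$, $c=1$, $k=3$, $s=2$ and $N=m^{2/3}$. The oracle eigenpair rate is $m^{-1/5}$, whereas the minimax rate is $m^{-2/15}$. When $\beta<1$ and $\beta^*<\alpha<1$, we prove only the lower bounds for $d_H$ and $d_{\rm eig}$.

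Section 2 proves the lower bounds and Section 3 the upper bounds. Appendix A collects standard tools.

## 2. Minimax Lower Bounds

### 2.1 Distribution Construction

Fix a smooth orthonormal normal frame on $S_0$. Write $y+z$ for the point with normal coordinates $z\in\mathbb R^c$ over the *base point* $y\in S_0$. Near $S_0$, these coordinates have Jacobian bounded above and below.

For $F:S_0\to\mathbb R^c$ and a probability density $p$ on $S_0$, let $[F,p]$ be the component obtained by pushing $p\,d\mathrm{vol}$ forward under $y\mapsto y+F(y)$. Since $s\le k-1$, it is admissible when $\|F\|_{C^k}+\|p-p_0\|_{C^s}$ is small. Our priors on configurations are independent of the motions, so Bayes lower bounds imply minimax lower bounds.

A *bump at scale $r$* is a smooth function $\varphi_a:S_0\to[0,1]$ that equals $1$ on the geodesic ball $B(y_a,r)$, vanishes outside $B(y_a,2r)$, and has $C^i$ norm $O(r^{-i})$. A *covering family* has a maximal $r$-separated set of centers. A *disjoint family* has a maximal $5r$-separated set of centers. Both have $\asymp r^{-d}$ members and bounded overlap.

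### 2.2 Proof of the Lower Bounds in Theorem 1

Take a covering family at a small scale $r$ and let $\tau=\epsilon r^k$. Let component $j$ be $[\sum_a\xi_{ja}\varphi_a,p_0]$, with the $\xi_{ja}$ independent and uniform in $B(0,\tau)\subset\mathbb R^c$. Put $\Lambda=Nm^{-\beta}$.

*Predicting one label.* Reveal the motions, the labels and base points of $X_2,\dots,X_n$, and every $\xi_{ja}$ that affects one of these points. Let $U_j\subset S_0$ consist of the points farther than $4r$ from all revealed base points of component $j$. Then $\mathbb E\int_{U_j}p_0\ge1-Cmr^d$.

Condition on the revealed data and on $Z_1=j$. On the event that the base point of $X_1$ lies in $U_j$, the point $X_1$ has a Lebesgue subdensity $q_j\le C\tau^{-c}$. Moreover $q_j\ge\epsilon\tau^{-c}$ on the moved tube

$$
V_j=R_j\{y+z:y\in U_j,\ |z|\le\tau/2\}+t_j .
$$

Indeed, the height over $y\in U_j$ is one unrevealed uniform variable plus boundedly many independent terms of size at most $\tau$. Every guess of $Z_1$ therefore errs with probability at least

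$$
e_*=\frac1N\,\mathbb E\int\Big(\sum_jq_j-\max_jq_j\Big).
$$

All $q_j$ are supported in a fixed bounded set, so $1-e_*\le Cmr^d+C/(N\tau^c)$. For $\Lambda\ge1$, choosing $mr^d=\Lambda^{-1/(1+\beta)}$ gives

$$
1-e_*\le C\Lambda^{-1/(1+\beta)}.\tag{1}
$$

For bounded $\Lambda$, choose $mr^d$ to be a small constant. Given the base points and labels, the sets $V_j$ are independent, and $\pi_j(x)=\mathbb P(x\in V_j)\le C\tau^c$. Both $\pi_j$ and $\pi_l$ dominate the corresponding function for the tube over $U_j\cap U_l$. Cauchy–Schwarz thus gives

$$
\int\pi_j\pi_l\ge\epsilon\tau^{2c}\Big(\int_{U_j\cap U_l}p_0\Big)^2 .
$$

Since $N\tau^c\le C$, exactly two tubes cover $x$ with probability at least $\epsilon\sum_{j<l}\pi_j(x)\pi_l(x)$. Hence $e_*\ge\epsilon N^{-1}\tau^{-c}N^2\tau^{2c}\ge\epsilon\Lambda$. Together with (1), a suitable $r$ always gives $e_*\ge\epsilon\min\{1,\Lambda\}$.

*From partitions to predictions.* Given a partition, guess $Z_i$ by the true label of a uniformly chosen other point in its block. The preceding bounds apply to this guess for each $i$.

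Suppose the block matched to $j$ has $v_j$ points, of which $u_j$ have label $j$. The mean number of correct guesses is at least

$$
G=\sum_{j:\,u_j\ge2}\frac{u_j(u_j-1)}{v_j-1}.
$$

First, $G\ge\sum_j(u_j^2/v_j-1)\ge n(1-\mathrm{err})^2-N$. So $(1-\mathbb E\,\mathrm{err})^2\le1-e_*+1/m$, and (1) gives the bound on $1-\mathcal R$.

Second, each summand of $G$ is at least $u_j-(v_j-u_j)$. Hence $n-G\le2n\,\mathrm{err}+\#\{j:u_j=1\}$. If $u_j=1$, then component $j$ has a misassigned point or only one point. Therefore $e_*\le3\,\mathbb E\,\mathrm{err}+2e^{-m}$, which gives the lower bound on $\mathcal R$. ∎

### 2.3 Two Separated Families

For the rest of Section 2, set

$$
K=m_{\rm eff}\log^{a_0}n,\qquad h=K^{-1/d},\qquad b=K^{-1/(2s+d)},\qquad\eta=\epsilon b^s,
$$

where $a_0$ is a large constant. Call a field $F$ *negligible* if $\|F\|_{C^i}\le Ch^{k-i}/\log n$ for $0\le i\le k$.

The *shape family* consists of the components $[F_\sigma+F,p_0]$ with $F$ negligible. Here $F_\sigma=\epsilon h^k\sum_a\sigma_a\varphi_a e_1$ for a disjoint family at scale $h$, and $\sigma$ ranges over the set $\mathcal T$ of all binary words. Thus $\log|\mathcal T|\asymp K$.

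The *density family* consists of the components $[F,p_\sigma]$ with $F$ negligible, where $p_\sigma$ is defined as follows. Let $f$ be the $\ell$-th eigenfunction of $(S_0,p_0)$. By the flow-box theorem there is a chart in which $\nabla f=\partial_1$. Let $g$ be the metric in this chart. Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$ and $\asymp b^{-d}$ disjoint cubes $x_a+(0,b)^d$. Set

$$
v_\sigma=b\sum_a\sigma_a\zeta\Big(\frac{x-x_a}b\Big),\qquad p_\sigma=p_0+\frac{\eta\,\partial_1v_\sigma}{\sqrt{\det g}} .
$$

These are admissible probability densities. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), we may let $\sigma$ range over a set $\mathcal T$ with $\log|\mathcal T|\asymp b^{-d}$ whose words differ pairwise in a fixed fraction of places.

**Lemma 4 (Separation).** A list entry is within $d_H$-distance $h^k/\log n$ of members of the shape family for at most one $\sigma$. If $s\ge2$, it is within $d_{\rm eig}$-distance $\eta/\log n$ of members of the density family for at most one $\sigma$.

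*Proof.* Two shapes with different words are graphs of slope $o(1)$ whose heights differ by $\gtrsim h^k$ somewhere. This proves the first claim.

Let $(\lambda_\sigma,f_\sigma)$ be the $\ell$-th eigenpair of $(S_0,p_\sigma)$. By Lemma A.1, it is within $C\eta$ of the reference eigenpair in $\mathbb R\times H^1$, after a choice of sign. For $\sigma\ne\sigma'$ put $v=v_\sigma-v_{\sigma'}$. Then $\|v\|_\infty\le Cb$, $\|\nabla v\|_\infty\le C$, and

$$
\int(p_\sigma^2-p_{\sigma'}^2)\langle\nabla f,\nabla v\rangle\,d\mathrm{vol}=\eta\int(p_\sigma+p_{\sigma'})(\partial_1v)^2dx\ge\epsilon\eta .
$$

Replacing $f$ by $f_\sigma$ changes the left side by $O(\eta^2)$. By the two weak eigenvalue equations, the resulting integral equals

$$
\int p_{\sigma'}^2\langle\nabla(f_{\sigma'}-f_\sigma),\nabla v\rangle+\int(\lambda_\sigma p_\sigma f_\sigma-\lambda_{\sigma'}p_{\sigma'}f_{\sigma'})v .
$$

This is at most $C\|f_\sigma-f_{\sigma'}\|_{H^1}+C\eta b$. Hence $\|f_\sigma\pm f_{\sigma'}\|_{H^1}\ge\epsilon\eta$ for both signs.

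Now suppose one entry is close to both $[F,p_\sigma]$ and $[F',p_{\sigma'}]$. Negligible fields have $C^1$ norm $o(\eta)$, because $h^{k-1}\le b^s$. Apply Lemma A.1 to the two graph parametrizations and compose the diffeomorphisms. This gives $\Xi:S_0\to S_0$ with

$$
\|\Xi-\mathrm{id}\|_{C^1}+\|f_{\sigma'}\circ\Xi\pm f_\sigma\|_{H^1}=o(\eta).
$$

Since $s\ge2$, Schauder estimates bound $f_{\sigma'}$ in $C^2$ uniformly. Thus $\|f_{\sigma'}\pm f_\sigma\|_{H^1}=o(\eta)$, a contradiction. ∎

### 2.4 Hiding a Sample Among the Other Components

We give the estimator all the motions and a Poisson sample of intensity $2m\sum_j\mu_j$. With probability $1-o(1)$ it can extract $n$ i.i.d. points, so this only helps it.

Fix $\vartheta>0$ and work on the event $\varpi(t_1)\ge\vartheta$. Constants may depend on $\vartheta$, but powers of $\log n$ will not. We may therefore let $\vartheta\to0$ after $m\to\infty$. Use coordinates in which the first motion is the identity, and let $\Omega$ be the $h^k$-neighborhood of $S_0$.

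In this subsection assume $N\ge m^\beta\log^3n$.

*Free slabs.* Take a disjoint family at scale $r=m^{-1/d}$ and let $\tau=\epsilon r^k$. Components $2,\dots,N$ are *decoys* $[\sum_a\xi_{ja}\varphi_a,p_0]$, with the $\xi_{ja}$ independent and uniform in $B(0,\tau)$.

A bump of a decoy is *free* if that decoy has no base point in $B(y_a,2r)\setminus B(y_a,r)$ and at most one in $B(y_a,r)$. This has probability at least $\epsilon$. Its *slab* is the moved copy of $B(y_a,r)\times B(0,\tau)$. Reveal which bumps are free, and all decoy points that do not come from free bumps.

The free slabs, now indexed by $a$ alone, are conditionally independent. Slab $a$ is vacant with probability $1/(1+o_a)$ and holds one point with density $w_a/(1+o_a)$. Here

$$
o_a=\int w_a\asymp1,\qquad w_a\asymp m\tau^{-c}\text{ on the slab},\qquad w_a=0\text{ elsewhere}.
$$

*Hosts.* Tile $\mathbb R^D$ by cubes of side $r$. Divide the cubes into boundedly many residue classes so that no slab meets two cubes of one class. Put $J=\lceil\log n\rceil$. Divide the decoys evenly into groups indexed by a stage in $\{1,2\}$, a residue class, and a color in $[J]$.

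For each stage, color and cube meeting $\Omega$, the *host* is the set of free slabs of the corresponding group that meet the cube. Different hosts are disjoint.

With probability $1-o(1)$, every host covers each point of $\Omega$ in its cube at least $\epsilon N\tau^c/J\ge\epsilon\log^2n$ times. To see this, note that a decoy's translation has density at least $\vartheta/2$ on a fixed ball about $0$. Its rotation is close to the identity with probability bounded below. For $x\in\Omega$, consider the free slabs that lie, before the motion, in a small fixed ball about $x$, and shrink each by half. Their expected total volume is at least $\epsilon\tau^c$. Integrating over the translation, a decoy covers $x$ by a shrunken slab with probability at least $\epsilon\tau^c$. Chernoff's bound on a $\tau/10$-net of $\Omega$ proves the claim.

We work on this event. For each host, $W=\sum_aw_a$ is then at least $\epsilon Nm/J$ on the part of $\Omega$ in its cube.

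*Insertion.* Let $\omega$ be the state of a host. Put $W_\omega=\sum_{a\text{ vacant}}w_a$ and $\overline W_\omega=\max\{W_\omega,\epsilon W\}$, with $\epsilon$ small. To *insert* $x$, place it in the vacant slab $a$ with probability $w_a(x)/\overline W_\omega(x)$, and discard it with the remaining probability. By Chernoff's bound, a given $x$ is discarded with probability at most $e^{-\epsilon\log^2n}$.

To insert a finite set $\mathcal C\subset\Omega$ at a given stage, assign distinct random colors to the points of each cube, discarding any beyond $J$. Then insert each point into its host.

The sample of the first component has $O(1)$ expected points per cube. So with probability $1-o(1)$ nothing is discarded. In that case the observed data are a function of the revealed information and the final host states. It is therefore enough to bound the information in those states.

For a finite measure on finite subsets of $\Omega$, let $\rho_q$ be its $q$-point correlation function, with $\rho_0$ the total mass. Define

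$$
\mathcal Z_t=\sum_{q\ge0}\frac{t^q}{q!}\|\rho_q\|^2_{L^2(\Omega^q)} .
$$

**Lemma 5 (Hiding).** Let $P_0$ be the law of the hosts of one stage before insertion, and let $\kappa=C\log n/(Nm)$. Insert an independent set $\mathcal C$ with $\mathcal Z_\kappa<\infty$. The resulting law has a density $\mathcal L$ with respect to $P_0$, and

$$
\mathbb E_0\mathcal L^2\le\mathcal Z_\kappa .
$$

The same holds when the law of $\mathcal C$ is replaced by any finite measure.

*Proof.* Consider first one host and one point with density $f$. The density after insertion is

$$
G_f(\omega)=\sum_{a\text{ occupied}}\frac{f(x_a)}{\overline W_{\omega\setminus a}(x_a)}+\int f\,\Big(1-\frac{W_\omega}{\overline W_\omega}\Big),
$$

where $x_a$ is the point in slab $a$ and $\omega\setminus a$ is the state with that slab emptied. The map $Tf=G_f-\int f$ is linear, and $\mathbb E_0Tf=0$. For signed $f$ and any slab $a'$,

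$$
|G_f(\omega)-G_f(\omega\setminus a')|\le C\Big(1_{\{a'\text{ occupied}\}}\frac{|f|}W(x_{a'})+\sum_{a\text{ occupied}}\frac{|f|w_{a'}}{W^2}(x_a)+\int\frac{|f|w_{a'}}W\Big).
$$

By independence, $\mathbb E_0(\sum_{a\text{ occupied}}u(x_a))^2\le\int u^2W+(\int uW)^2$ for $u\ge0$. Also $w_{a'}\le W$ and

$$
\Big(\int|f|w_{a'}/W\Big)^2\le o_{a'}\int f^2w_{a'}/W^2 .
$$

Each of the three terms thus has second moment at most $C\int f^2w_{a'}/W^2$. Summing over $a'$ in the Efron–Stein inequality gives

$$
\mathbb E_0(Tf)^2\le C\int f^2/W\le\kappa\|f\|_2^2 .\tag{2}
$$

For a set $S$ of hosts, let $f_S$ be the joint subdensity of the points assigned to them, on the event that each receives one. Write each host's insertion kernel as its original law plus a signed kernel of mass zero, and expand the product. This gives $\mathcal L=\sum_ST^{\otimes S}f_S$.

The terms are orthogonal, since the term for $S$ depends only on the hosts in $S$ and is centered in each. So (2) yields

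$$
\mathbb E_0\mathcal L^2\le\sum_S\kappa^{|S|}\|f_S\|_2^2 .
$$

Summed over ordered $q$-tuples of distinct hosts, the nonnegative functions $f_S$ are at most $\rho_q$. Hence $\sum_{|S|=q}\|f_S\|_2^2\le\|\rho_q\|_2^2/q!$. ∎

### 2.5 Information Bounds

Take covering families $\varphi_{ia}$ at the scales $h_i=2^{-i}h$, $i\ge0$. With $\xi_{ia}$ independent and uniform in the unit ball of $\mathbb R^c$, set

$$
F=\sum_{i\ge0}\frac{h_i^k}{(i+\log n)^2}\sum_a\xi_{ia}\varphi_{ia}.\tag{3}
$$

This field is always negligible.

**Lemma 6.** Let $\mathcal C$ be the Poisson sample of $[F_*+F,p]$, with $F$ given by (3). Here $F_*$ is $0$ or some $F_\sigma$, and $p$ is any deterministic bounded density or subdensity.

1. If $\beta<1$ and $N>m^\beta$, then $\log\mathcal Z_{2\kappa}=o(K)$.
2. If $\beta\ge1$ and $N\ge m^\beta\log^Cn$, then $\mathcal Z_\kappa\le2$ after $\mathcal C$ is replaced by the empty set on an event of probability $o(1)$.

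*Proof.* Given base points $y_1,\dots,y_q$, let $\varrho_i$ be the distance from $y_i$ to the earlier ones, with $\varrho_1=1$. At the largest scale in (3) not exceeding $\varrho_i/4$, some bump equals $1$ at $y_i$ and vanishes at all earlier points. Condition on every other coefficient. The density of $F(y_i)$ is then at most

$$
\mathsf k(\varrho_i),\qquad\text{where }\ \mathsf k(t)=C\min\{t,h\}^{-kc}\log^{2c}(n/t).
$$

The joint density $\phi_y$ of the $q$ heights is therefore at most $\prod_i\mathsf k(\varrho_i)$, for any ordering of the points. Moreover $\rho_q(y+z)\le(Cm)^q\phi_y(z)$, so

$$
\|\rho_q\|_2^2\le(Cm^2)^q\int\prod_i\mathsf k(\varrho_i)\,dy .
$$

We also use $\mathrm{vol}\{y_i:\varrho_i\le t\}\le Cit^d$.

(1) Since $kc<d$, summing over dyadic values of $\varrho_i$ gives

$$
\int\mathsf k(\varrho_i)\,dy_i\le C\max\{K,q\}^\beta\log^{2c}(nq).
$$

Also $\kappa m^2\le CK^{1-\beta}(\log n)^{1-a_0(1-\beta)}$. Take $a_0$ large. For $q\le K$, the $q$-th term of $\mathcal Z_{2\kappa}$ is then at most $(K/\log n)^q/q!$. For $q>K$, using $q!\ge(q/e)^q$, it is at most

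$$
\Big(C(\log n)^{1-a_0(1-\beta)}(K/q)^{1-\beta}\log^{2c}(nq)\Big)^q\le2^{-q}.
$$

Thus $\mathcal Z_{2\kappa}\le e^{K/\log n}+1$.

(2) For a finite set $S$ of base points, let $\Phi(S)$ be the minimum of $\prod_i\mathsf k(\varrho_i)$ over its orderings. Put

$$
V=\sum_{S\ne\emptyset}(C\kappa m)^{|S|}\Phi(S),
$$

summing over subsets of the base sample. Empty the sample when $V>1$. This decreases every $\rho_q$ with $q\ge1$. Bounding one factor of $\rho_q^2$ by $(Cm)^q\Phi$ gives

$$
\mathcal Z_\kappa\le1+\mathbb E[V;V\le1]\le2 .
$$

With probability $1-O(1/m)$, the base points are $m^{-3/d}$-separated. Since $kc/\beta=d$,

$$
\int_{\varrho_i\ge m^{-3/d}}\mathsf k(\varrho_i)^{1/\beta}dy_i\le C(K+i\log n)\log^{2c}n\le Ci\log^{2c+a_0}n .
$$

The function $x\mapsto x^{1/\beta}$ is subadditive. Markov's inequality for $V^{1/\beta}$ therefore gives

$$
\mathbb P(V>1)\le\frac Cm+\sum_{q\ge1}\Big(Cm\,(\log n/N)^{1/\beta}\log^{2c+a_0}n\Big)^q=o(1).\qquad∎
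$$

For the density family, a bound of order $K$ is too weak. We gain a factor $\eta^2$ by inserting the part of the sample that depends on $\sigma$ separately.

**Lemma 7.** Suppose $\beta<1$ and $N\ge m^\beta\log^3n$. The sample of $[F,p_\sigma]$, with $F$ as in (3), can be inserted so that the final host states carry mutual information $o(\eta^2K)$ about $\sigma$.

*Proof.* Let $p_-=(1-C\eta)p_0$, so that $0\le p_\sigma-p_-\le\eta'p_-$ with $\eta'=O(\eta)$. Given $F$, the sample is the union of independent Poisson processes $\mathcal C$ and $\mathcal E_\sigma$, generated by $p_-$ and $p_\sigma-p_-$.

Insert $\mathcal C$ at stage 1 and $\mathcal E_\sigma$ at stage 2. Call the final states $\omega^1$ and $\omega^2$. The density $\mathcal L$ of $\omega^1$ does not depend on $\sigma$.

Let $\nu_F$ be the intensity of $\mathcal C$ given $F$, let $\rho_q$ be the correlation functions of $\mathcal C$, and let $\rho_q(\cdot\mid\omega^1)$ be the density of $\mathbb E[\nu_F^{\otimes q}\mid\omega^1]$. Put

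$$
Z(t)=\sum_q\frac{(t\kappa)^q}{q!}\|\rho_q(\cdot\mid\omega^1)\|_2^2 .
$$

Disintegrate the measure $\mathbb E[\nu_F^{\otimes q}(dx);\,\mathcal C\in\cdot\,]$ in $x$. For almost every $x$ we get a finite measure on point sets with correlation functions $\rho_{q+q'}(x,\cdot)$. Inserting it produces the density $\mathcal L(\omega^1)\rho_q(x\mid\omega^1)$. In particular the conditional densities exist, and Lemma 5 gives

$$
\mathbb E_0[\mathcal L^2Z(1)]\le\sum_{q,q'}\frac{\kappa^{q+q'}}{q!\,q'!}\|\rho_{q+q'}\|_2^2=\mathcal Z_{2\kappa}.
$$

Since $\mathbb E\log\mathcal L\ge0$, Jensen's inequality yields

$$
\mathbb E\log Z(1)\le\mathbb E\log(\mathcal LZ(1))\le\log\mathcal Z_{2\kappa}.\tag{4}
$$

Let $F,F'$ be independent draws from the posterior given $\omega^1$, and let $\phi$ be a nonnegative mollifier. As $\phi$ shrinks to a point,

$$
\mathbb E\big[\exp\big(t\kappa\langle\nu_F*\phi,\nu_{F'}*\phi\rangle\big)\,\big|\,\omega^1\big]\longrightarrow Z(t),\qquad0\le t\le1,
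$$

by dominated convergence in the power series. Jensen's inequality therefore gives $Z(t)\le Z(1)^t$.

Given $\omega^1$, the correlation functions of $\mathcal E_\sigma$ are at most $\eta'^q\rho_q(\cdot\mid\omega^1)$. Apply Lemma 5 conditionally at stage 2, and then use (4) and Lemma 6:

$$
\mathrm{KL}\big(\mathrm{law}_\sigma(\omega^1,\omega^2)\,\big\|\,\mathrm{law}(\omega^1)\otimes P_0\big)\le\mathbb E\log Z(\eta'^2)\le\eta'^2\log\mathcal Z_{2\kappa}=o(\eta^2K).
$$

The reference law does not depend on $\sigma$, so this bounds the mutual information. ∎

### 2.6 Proof of Theorem 2

Let $\sigma$ be uniform on $\mathcal T$. For both families, $\log|\mathcal T|\gg\log N$ when $a_0$ is large. By Lemma 4 and the list form of Fano's inequality (Appendix A), it suffices to show that the information $I$ about $\sigma$ is $o(\log|\mathcal T|)$. This means $I=o(K)$ for shapes and $I=o(b^{-d})=o(\eta^2K)$ for densities.

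Suppose first that $N\le m^\beta$, or that $\beta<1$ and $N<m^\beta\log^3n$. Then $m=o(K)$ for $a_0$ large. Take $F=0$ and reveal all labels. For shapes, each point reveals at most one bit, so $I\le2m\log2$. For densities, $I\le Cm\eta^2$. Both bounds suffice.

Otherwise use the decoys and the field (3). For shapes, Lemmas 5 and 6 give $I\le\max_\sigma\log\mathcal Z_\kappa=o(K)$. For densities with $\beta<1$, use Lemma 7. If $\beta\ge1$, then $m_{\rm eff}=1$ and the spectral bound follows from $d_{\rm eig}\ge d_H$. ∎

## 3. Estimation Without Labels

### 3.1 The Patch Graph

In this section, set $h^d=\log^{a_1}n/m_{\rm eff}$, where $a_1=3$ if $\beta\ge1$ and $a_1=3/(1-\beta)$ otherwise. Under the hypothesis of Theorem 3, $h\le n^{-\epsilon}$ and

$$
2mh^d\ge(1+Nh^{kc})\log^3n,\qquad\pi:=Nh^{kc+(k-2)d}\le\log^{-C'}n .\tag{5}
$$

Here $C'$ can be made as large as we wish by increasing $C$ in the theorem. For $N\le m^\beta$, both bounds follow from $m_{\rm eff}=m$. For $N>m^\beta$, use $Nm_{\rm eff}^{-\beta}=m/m_{\rm eff}$ and $m_{\rm eff}\ge m^{1/(k-1)}\log^Cn$.

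Fix finitely many orthonormal frames, each with coordinates $(u,z)\in\mathbb R^d\times\mathbb R^c$, such that every $d$-plane has slope at most $1/100$ in one of them. We use a standard consequence of Assumption 1. If $T_xM$ has slope at most $1$ in a frame, then $M$ meets a cylinder of fixed size about $x$ in exactly one graph $z=g(u)$, with $\|g\|_{C^k}\le C$.

A *patch* $Q$ consists of a frame, a point $v\in h\mathbb Z^d$ with $|v|\le C$, and a polynomial $P:\mathbb R^d\to\mathbb R^c$ of degree less than $k$ such that

$$
\partial^\alpha P(v)\in h^{k-|\alpha|}\mathbb Z^c,\qquad|\partial^\alpha P(v)|\le C,\qquad|\nabla P(v)|\le1/20 .
$$

There are at most $n^C$ patches. Let $\Sigma_Q$ be the graph of $P$ over $v+[-h,h]^d$. Let $\Sigma_Q^+$ be its graph over the concentric cube enlarged by the factor $10\sqrt d$.

A *Taylor patch* of $M$ is obtained by rounding the Taylor polynomial of a graph function $g$ at a grid point where the slope is at most $1/25$. Put $\delta=C_0h^k$, with $C_0$ so large that Taylor patches satisfy $|g-P|\le\delta$ on their cubes. Put $\Gamma=\log^{2k}n$.

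Choose a smooth $\chi\ge0$, supported in $[-1,1]^d$, whose integer translates sum to $1$. Choose $\psi\in C_c^\infty(B(0,2))$ on $\mathbb R^c$ that equals $1$ on $B(0,1)$ and is orthogonal to all polynomials of degree less than $d$. Define

$$
\psi_Q(u,z)=\chi\Big(\frac{u-v}h\Big)\psi\Big(\frac{z-P(u)}\delta\Big),\qquad T_Q=\frac N{n_1h^d}\sum_{i\le n_1}\psi_Q(X_i),\qquad n_1=\lceil n/2\rceil .
$$

The clustering procedure has three steps.

1. Accept the patches with $T_Q\ge1/(2L)$.
2. Link two accepted patches if $\Sigma_Q$ lies within $2\Gamma\delta$ of $\Sigma_{Q'}^+$, or conversely. Call the connected components of this graph *clusters*.
3. Assign $X_i$ to any cluster containing a patch with $\operatorname{dist}(X_i,\Sigma_Q)\le\delta$. Assign it arbitrarily if there is none.

The geometric tests are semialgebraic conditions of bounded complexity, so the procedure takes polynomially many operations.

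### 3.2 Interference Between Components

The next lemma shows that transversal crossings nearly cancel in the filter. It allows us to find a manifold even when its slabs mostly contain points of other components.

**Lemma 8 (Interference).** Let $(v,P)$ come from a patch, let $0<t\le h$, and let

$$
\Phi(u,z)=\chi_1(u)\,\psi\big((z-P(u))/t\big).
$$

Suppose $\chi_1$ is supported in $v+[-h,h]^d$ and $\|\nabla^i\chi_1\|_\infty\le C_ih^{-i}$ for all $i\ge0$. Then, for every $j$,

$$
|\mathbb E\mu_j(\Phi)|+\mathbb E\mu_j(\Phi)^2\le Ch^dt^D,\qquad\mathbb E\mu_j(\operatorname{supp}\Phi)\le Ch^dt^c .
$$

*Proof.* The measure $\mathbb E\mu_j$ is a convolution with $\varpi$, so it has a density with bounded derivatives. This gives the last bound. Taylor expansion in $z$ and the vanishing moments of $\psi$ give the bound on the mean.

For the second moment, bound $\varpi$ by its supremum and integrate over translations and rotations:

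$$
\mathbb E\mu_j(\Phi)^2\le C\iint_{S_j\times S_j}\mathcal A(|y-y'|)\,p_j(y)p_j(y')\,dy\,dy',
$$

where

$$
\mathcal A(r)=\int\Phi(x)\int_{\mathbb S^{D-1}}\Phi(x+re)\,de\,dx .
$$

Clearly $|\mathcal A|\le Ch^dt^c$, and $\mathcal A(r)=0$ for $r>Ch$. Fix $x=(u,z)\in\operatorname{supp}\Phi$ and $40t\le r\le Ch$. For $e=(e_u,e_z)$ put

$$
\Theta(e)=e_z-\frac{P(u+re_u)-P(u)}r .
$$

We have $|\nabla P|\le1/10$ within distance $Ch$ of $v$. So $|\Theta|\le1/4$ implies $|e_z|\le1/2$. On that region, for any unit vector $w\in\mathbb R^c$, the ambient gradient of $w\cdot\Theta$ has norm at least $1$ and radial part at most $0.6$. Thus $\Theta:\mathbb S^{D-1}\to\mathbb R^c$ is a uniform submersion there.

All derivatives of $\Theta$ and of $e\mapsto\chi_1(u+re_u)$ are bounded. Hence the image of $\chi_1(u+re_u)\,de$ under $\Theta$ has a density $G$ with bounded derivatives on $B(0,1/4)$. The spherical integral equals

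$$
\int\psi\Big(\frac{z-P(u)+r\xi}t\Big)G(\xi)\,d\xi ,
$$

and the integrand is supported in $|\xi|\le4t/r\le1/10$. The vanishing moments bound this integral by $C(t/r)^{c+d}$. Therefore

$$
|\mathcal A(r)|\le Ch^dt^c(1+r/t)^{-D}.
$$

Finally, $\mathrm{vol}(S_j\cap B(y,r))\le Cr^d$ and $D>d$, so $\int_{S_j}(1+|y-y'|/t)^{-D}dy'\le Ct^d$. ∎

We say that $Q$ *fits* $M$ if, over the enlarged cube of $Q$, the manifold contains a graph $g$ of slope at most $1/2$ with $|g-P|\le\Gamma\delta$. The part of this graph over $v+[-h,h]^d$ is the *footprint* of $Q$.

By equivalence of norms on polynomials, only $\widetilde O(1)$ patches with a given frame and grid point fit $M$. In total, $\widetilde O(h^{-d})$ patches fit $M$.

Put $I_j(Q)=h^{-d}\mu_j(\psi_Q)$ and $\mathcal J_Q=\{j:|I_j(Q)|>\log^{-2}n\}$.

**Lemma 9 (Scores).** If $j\in\mathcal J_Q$, then $Q$ fits $M_j$. For any fixed $B$, with probability at least $1-n^{-B}$,

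$$
\Big|T_Q-\sum_{j\in\mathcal J_Q}I_j(Q)\Big|\le\frac1{4L}\qquad\text{for all }Q.\tag{6}
$$

*Proof.* If $j\in\mathcal J_Q$, then $M_j\cap\operatorname{supp}\psi_Q$ has volume at least $\epsilon h^d\log^{-2}n$. Pick a point $x$ in this set.

Suppose $T_xM_j$ is not a graph of slope at most $1/10$. Then, in tangent coordinates on $M_j\cap B(x,Ch)$, some component of $z-P(u)$ has derivative at least $\epsilon$ in a fixed direction. The volume is then $O(h^{d-1}\delta)=O(h^{d+1})$, a contradiction.

So $M_j$ is locally a graph $g$, and $|g-P|\le2\delta$ on a fraction $\epsilon\log^{-2}n$ of the enlarged cube. On that cube, $g-P$ is within $C\delta$ of a polynomial of degree at most $k-1$. The Remez inequality (Appendix A) gives $|g-P|\le C\delta\log^{2k-2}n\le\Gamma\delta$. Thus $Q$ fits $M_j$.

By Lemma 8 and (5),

$$
\sum_j\big(|\mathbb EI_j|+\mathbb EI_j^2\big)\le CN\delta^Dh^{-d}\le Ch^d .\tag{7}
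$$

The variables $I_j1_{\{j\notin\mathcal J_Q\}}$ are independent and bounded by $\log^{-2}n$. By (7), their sum has mean $O(h^d\log^2n)$ and variance $O(h^d)$. Bernstein's inequality shows that the sum is $O(1/\log n)$, outside an event of probability smaller than any prescribed power of $1/n$.

With the same probability, $\sum_j\mu_j(\operatorname{supp}\psi_Q)\le Ch^d(N\delta^c+\log n)$, since each term is at most $Ch^d$. Given the motions, Bernstein's inequality and (5) then yield

$$
\Big|T_Q-\sum_jI_j\Big|\le C\Big(\frac{(N\delta^c+\log n)\log n}{mh^d}\Big)^{1/2}+\frac{C\log n}{mh^d}=o(1).
$$

A union bound over patches proves (6). ∎

### 3.3 Recovery of Components and Labels

For $j\ne l$, let $V_{jl}$ be the product volume of

$$
\{(x,y)\in M_j\times M_l:\ |x-y|\le C\Gamma\delta,\ \ \angle(T_xM_j,T_yM_l)\le C\Gamma\delta/h\},
$$

where $\angle$ is the largest principal angle. Call $j$ *regular* if $V_{jl}<\epsilon h^d\delta^d$ for all $l\ne j$.

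The Grassmannian has dimension $cd$, so $\mathbb EV_{jl}=\widetilde O(\delta^D(\delta/h)^{cd})$. Markov's inequality gives

$$
\mathbb P(j\text{ is not regular})=\widetilde O\big(N\delta^c(\delta/h)^{cd}h^{-d}\big)=\widetilde O(\pi).\tag{8}
$$

**Lemma 10 (Recovery).** Suppose (6) holds. Every accepted patch fits some component. If $j$ is regular, the accepted patches that fit $M_j$ form exactly one cluster $\mathcal Q_j$. This cluster contains all Taylor patches of $M_j$, and

$$
d_H\Big(M_j,\bigcup_{Q\in\mathcal Q_j}\Sigma_Q\Big)\le\Gamma\delta .
$$

*Proof.* An accepted patch has $\mathcal J_Q\ne\emptyset$, which proves the first claim.

Suppose $Q$ fits $M_j$, $Q'$ fits $M_l$ with $l\ne j$, and $\Sigma_Q$ lies within $2\Gamma\delta$ of $\Sigma^+_{Q'}$. This includes the case $Q=Q'$. Write $M_l$ locally as $z'=g'(u')$ in the frame of $Q'$.

The function $z'-g'(u')$ is $O(\Gamma\delta)$ on the footprint of $Q$ and has bounded $C^k$ norm there. By interpolation at scale $h$, its gradient along the footprint is $O(\Gamma\delta/h)$. Thus every $x$ in the footprint has a point $y\in M_l$ at distance $O(\Gamma\delta)$ whose tangent plane is within $O(\Gamma\delta/h)$ of $T_xM_j$. The same holds for all points of $M_l\cap B(y,\delta)$. Hence $V_{jl}\ge\epsilon h^d\delta^d$, and neither $j$ nor $l$ is regular.

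Now let $j$ be regular. By the above, a patch that fits $M_j$ fits no other component, and it is linked only to patches that fit $M_j$. A Taylor patch has $I_j\ge1/L$. So $\mathcal J_Q=\{j\}$, and (6) shows that the patch is accepted.

The footprints of Taylor patches cover $M_j$. Two accepted patches with intersecting footprints are linked, since one footprint lies in the graph over the other's enlarged cube. The footprints are closed and $M_j$ is connected. Therefore the accepted patches that fit $M_j$ form one cluster. The Hausdorff bound follows from the definition of fitting. ∎

**Proof of the upper bound in Theorem 1.** We may assume $N\le m^\beta\log^{-C}n$, as the bound is otherwise trivial. On the event (6), the point $X_i$ is correctly assigned if $Z_i$ is regular and $X_i$ is farther than $2\Gamma\delta$ from every other component. The second condition fails with probability at most $CN(\Gamma\delta)^c$. By (8),

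$$
\mathbb E\,\mathrm{err}\le\widetilde O(N\delta^c+\pi)+n^{-B}=\widetilde O(Nm^{-\beta})
$$

for $B\ge\beta$. ∎

### 3.4 Proof of Theorem 3

Keep the clusters with at least $\epsilon h^{-d}$ patches. On the event (6), these include $\mathcal Q_j$ for every regular $j$. All other clusters consist of patches that fit non-regular components, so their number is at most $\widetilde O(1)$ times the number of such components. By (5) and (8), at most $2N$ clusters are kept with probability $1-o(1)$. If there are more, return an empty list.

We now construct an entry from each kept cluster, using the remaining $n_2=n-n_1$ observations. If a choice below is impossible, we drop the cluster. Put $b=h^{d/(2s+d)}$.

*Local coordinates.* Call a pair in $\mathcal P$ *feasible* if its manifold is within Hausdorff distance $\Gamma\delta$ of the union of the cluster's patches. Pick one feasible manifold. Cover it by boundedly many cylinders

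$$
U=\{|u-u_U|<r_0,\ |z-z_U|<r_0\},
$$

so that the cylinders $\frac12U$ already cover it. Center each cylinder on that manifold, in a frame where the slope at the center is at most $1/100$.

For a small fixed $r_0$, every feasible pair $(M,p)$ meets $2U$ in a single graph $g$ of slope at most $1/25$. Its density in the coordinate $u$ is

$$
q_U^{M,p}=p\sqrt{\det(I+\nabla g^{\mathsf T}\nabla g)},
$$

which is bounded in $C^s$.

*Density estimate.* For each grid point $v$ with $|v-u_U|<\frac32r_0$, choose a patch $Q(v)$ of the cluster in this frame with $(v,P(v))\in\frac32U$. Let $\psi^+_Q$ be the filter $\psi_Q$ with $\delta$ replaced by $\Gamma\delta$. Let $\mathsf K$ be a smooth compactly supported kernel of order $s$, and $\mathsf K_b=b^{-d}\mathsf K(\cdot/b)$. For $|u_0-u_U|<r_0$ set

$$
\Phi_{u_0}(u,z)=\mathsf K_b(u-u_0)\sum_v\psi^+_{Q(v)}(u,z),\qquad\hat q_U(u_0)=\frac N{n_2}\sum_{i>n_1}\Phi_{u_0}(X_i).
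$$

Choose a feasible $(\hat M,\hat p)$ that minimizes $\sum_U\|q_U^{\hat M,\hat p}-\hat q_U\|_2$ up to $1/n$. The entry consists of $\hat M$ and the $\ell$-th eigenpair of $\Delta_{\hat p}$.

*Analysis.* Let $E$ be the event that (6) holds and $j$ is regular. On $E$, Lemma 10 shows that the true pair is feasible for $\mathcal Q_j$ and that all the choices are possible. In particular,

$$
d_H(M_j,\hat M)\le2\Gamma\delta=\widetilde O(m_{\rm eff}^{-k/d}).
$$

Write $q_U$ for the true coordinate density. We split $\hat q_U(u_0)-q_U(u_0)$ into three terms.

The first is the bias $\mu_j(\Phi_{u_0})-q_U(u_0)$. Every $Q(v)$ fits $M_j$, so $\sum_v\psi^+_{Q(v)}=1$ on the relevant part of $M_j$. Hence $\mu_j(\Phi_{u_0})=\int\mathsf K_b(u-u_0)q_U(u)\,du$, and the bias is $O(b^s)$.

The second is the interference $\sum_{l\ne j}\mu_l(\Phi_{u_0})$. Its absolute value is at most

$$
\sum_Q\Big|\sum_{l\ne j}\mu_l\big(\mathsf K_b(\cdot-u_0)\psi_Q^+\big)\Big|,\tag{9}
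$$

where $Q$ ranges over all patches in this frame that fit $M_j$ and have $|v-u_0|\le Cb$. There are $\widetilde O((b/h)^d)$ such patches. They are determined by $M_j$, so they are independent of the other motions. By Lemma 8 and (7), each inner sum has second moment

$$
\widetilde O(b^{-2d}Nh^d\delta^D)=\widetilde O(b^{-2d}h^{3d}).
$$

Minkowski's inequality shows that (9) has second moment $\widetilde O(h^d)$.

The third is the sampling error. Given the motions and the first half of the sample, its variance is at most

$$
\frac C{mb^{2d}}\sum_l\mu_l\{x:|x-x_0|\le Cb,\ \operatorname{dist}(x,M_j)\le3\Gamma\delta\},\tag{10}
$$

where $x_0\in M_j\cap2U$ lies over $u_0$. By (5), the expectation of (10) is

$$
\widetilde O\Big(\frac{1+N\delta^c}{mb^d}\Big)=\widetilde O(h^d/b^d).
$$

The majorants (9) and (10) depend on the cylinder only through the frame and the point $x_0$. We may therefore integrate them over $x_0\in M_j$ and sum over the finitely many frames. Since $h^d/b^d=b^{2s}$, we obtain

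$$
\mathbb E\Big[1_E\sum_U\|\hat q_U-q_U\|_2^2\Big]=\widetilde O(b^{2s}).
$$

The true pair competes in the minimization. So with probability $1-o(1)$,

$$
\sum_U\|q_U^{\hat M,\hat p}-q_U\|_2=\widetilde O(b^s).
$$

The graph functions of $M_j$ and $\hat M$ are bounded in $C^k$ and differ by $\widetilde O(h^k)$. By interpolation they differ by $\widetilde O(h^{k-1})$ in $C^1$. Hence the nearest-point projection $\Psi:M_j\to\hat M$ is a diffeomorphism, and

$$
\|\Psi-\mathrm{id}\|_{C^1}+\|\hat p\circ\Psi-p_j\|_{L^2}=\widetilde O(h^{k-1}+b^s)=\widetilde O\big(m_{\rm eff}^{-s/(2s+d)}\big).
$$

Lemma A.1 completes the proof. ∎

## 4. Conclusion and Future Directions

For randomly placed components, the cost of unknown membership depends on how many components there are. Below the capacity $m^{kc/d}$ it is at most logarithmic. Above the capacity it is polynomial, and no graph construction can remove it. When $kc<d$ and $k\ge3$, the eigenpairs of the tensorized operator remain estimable after clustering has become impossible.

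The main open range is $\beta<1$ and $m^{\beta^*}<N<m$. There the interference bound $N\delta^Dh^{-d}$ reaches order one at $N=m^{1-(1-\beta)/k}$. This suggests a second threshold with no counterpart for independent clutter, but we have not proved that one exists. It would also be useful to remove the logarithms, to allow unequal dimensions, and to replace the minimization in Section 3.4, for which we claim no running time, by an efficient procedure.

## Appendix A. Auxiliary Tools

**Fano's inequality for lists.** Let $\sigma$ be uniform on $\mathcal T$, and let an observation carry mutual information $I$ about it. A list of at most $B<|\mathcal T|$ words computed from the observation contains $\sigma$ with probability at most

$$
\frac{I+\log2}{\log(|\mathcal T|/B)} .
$$

This follows from data processing, because the event has probability at most $B/|\mathcal T|$ when $\sigma$ and the observation are independent. We also use $I\le\max_\sigma\mathrm{KL}(P_\sigma\|Q)$ for any $Q$, and $\mathrm{KL}(P\|Q)\le\log\mathbb E_Q(dP/dQ)^2$.

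**Remez inequality** (Brudnyi and Ganzburg, 1973). Let $V\subset\mathbb R^d$ be a convex body, let $E\subset V$ have positive measure, and let $P$ be a real polynomial of degree at most $i$. Then

$$
\sup_V|P|\le(4d\,|V|/|E|)^i\sup_E|P| .
$$

**Lemma A.1 (Eigenpair stability).** Let $(M,p)\in\mathcal P_\gamma$ and $(M',p')\in\mathcal P$, and let $\Psi:M\to M'$ be a $C^1$ diffeomorphism. If

$$
\varepsilon=\|\Psi-\mathrm{id}\|_{C^1}+\|p'\circ\Psi-p\|_{L^2}
$$

is small enough, then

$$
|\lambda_\ell-\lambda'_\ell|+\min_\pm\|f'_\ell\circ\Psi\pm f_\ell\|_{H^1}\le C\varepsilon .
$$

*Proof.* Pull back the energy and mass forms of $(M',p')$ to forms $\mathfrak a'$ and $\mathfrak b'$ on $M$. The densities are uniformly Lipschitz, so the coefficients converge uniformly to those of $(M,p)$ as $\varepsilon\to0$. By the min–max principle, $|\lambda_i'-\lambda_i|\le\gamma/4$ for $i\le\ell+1$ when $\varepsilon$ is small. Hence $|\lambda'_i-\lambda_\ell|\ge(1+\lambda_i')/C$ for all $i\ne\ell$.

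Elliptic regularity gives $\|f_\ell\|_{C^1}\le C$ (Gilbarg and Trudinger, 2001, Chapter 8). Therefore

$$
|\mathfrak a'(f_\ell,v)-\lambda_\ell\mathfrak b'(f_\ell,v)|\le C\varepsilon\|v\|_{H^1},\qquad\mathfrak b'(f_\ell,f_\ell)=1+O(\varepsilon).
$$

Expand $f_\ell=\sum_i\alpha_i\,f_i'\circ\Psi$. The two estimates become

$$
\sum_i\alpha_i^2\frac{(\lambda_i'-\lambda_\ell)^2}{1+\lambda'_i}\le C\varepsilon^2,\qquad\sum_i\alpha_i^2=1+O(\varepsilon).
$$

So $\sum_{i\ne\ell}(1+\lambda'_i)\alpha_i^2\le C\varepsilon^2$. It follows that $|\alpha_\ell|=1+O(\varepsilon)$ and $|\lambda'_\ell-\lambda_\ell|\le C\varepsilon$. ∎
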